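# Spurious Clusters near the Truth in Penalized EM for Mixtures of Functional Regressions, and Their Removal by Tempering

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of clusters is often selected by starting an EM algorithm with too many components and letting a logarithmic penalty on the weights delete the surplus. Existing theory shows that some local maximizer has the right number of clusters, but not that the algorithm stops there. We study all local maximizers near the truth, for mixtures of Gaussian regressions with a compact parameter space of fixed dimension.

First, we show that the method can fail. For two sufficiently overlapping normal clusters with a common unknown variance, and for every vanishing penalty, the algorithm has a trap with four clusters near the truth, with probability bounded away from zero. Second, we show that raising the component densities to a power slightly below one removes all such traps. For any fixed initial number of components, a fixed Kullback–Leibler neighborhood of the truth then contains exactly one local maximizer in large samples. It has the true number of clusters, and every other stationary point in the neighborhood is a strict saddle.

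Our regularity and identifiability conditions require no separation and allow unstructured covariances. With a known response transformation the vanishing penalty need only dominate $(\log n)/n$, and an estimated transformation is allowed if its error is small relative to the penalty. With one true cluster and a linear covariance model, the conclusion holds on the whole parameter space.

**Keywords:** Cluster analysis; EM algorithm; Functional data; Order selection; Resolution of singularities

## 1 Introduction

Curves observed together with covariates arise in studies of growth, disease progression and regional markets. A common aim is to sort the subjects into groups that follow different regression relationships. The number of groups is often the main finding, and it is easy to overstate. Bauer and Curran (2003) showed that growth mixture models can report several classes for a single non-normal population.

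Jiang et al. (2022) approached this problem with two devices. They transform the response, so that clusters need only be Gaussian on an unknown scale. They also avoid fitting one model for each candidate order: their EM algorithm starts with too many components and penalizes the logarithms of the weights, so that surplus components are deleted along the way. The second device comes from Figueiredo and Jain (2002) and Huang et al. (2017). In the simulations of Jiang et al. (2022), it returned the true order from 7, 14 or 21 initial components.

The available theory does not explain this behavior. Huang et al. (2017) prove that there exists a local maximizer of the right order, and Jiang et al. (2022) caution that their algorithm may stop at other local optima. Consistency theorems for information criteria and fusion penalties concern global maximizers (Keribin, 2000; Gassiat and van Handel, 2013; Manole and Khalili, 2021). Bayesian results concern the exact posterior (Rousseau and Mengersen, 2011; Guha et al., 2021).

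Convergence of over-specified EM-type algorithms has been proved for one Gaussian or well-separated Gaussians with known covariance (Xu et al., 2024; Zhou et al., 2025), and for population EM in one dimension (arXiv:2612.34252). Recovering the mixing distribution does not select the order, however, because several fitted components may share one cluster. Gassiat and Naulet (2026) point out how little is known about penalized likelihood as actually computed when clusters overlap or too many are fitted.

We therefore ask whether *every* local maximizer that fits the data well has the right number of clusters. In general it does not. If the covariance model can imitate a random effect, one cluster can be split into narrower pieces at almost no cost in likelihood. We give an example with a common variance in which the logarithmic penalty makes such a split stable, and no vanishing tuning sequence prevents it (Theorem 4.1).

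Our main result is that a small change gives a positive answer. In the E-step, raise each component density to the power $1-\tau$, where $\tau=\lambda^{2/3}$ and $\lambda$ is the penalty level. Under the conditions of Section 3, a neighborhood of the truth that does not shrink with $n$ then contains exactly one local maximizer, over all orders up to the initial one, and it has the true order (Theorem 3.1). We also prove that the original algorithm has this property when the covariance model cannot imitate a random effect (Theorem 3.2).

The reason is that $\int f^{1-\tau}$ is approximately $1+\tau\times(\text{entropy of }f)$. Splitting a cluster lowers the average entropy of the components by the mutual information between label and response. This loss is quadratic in the distance between the pieces, however small the change in the mixture density. Tempering thus acts as a fusion penalty, and it brings the pieces close enough for the logarithmic penalty to delete one.

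Several tools are borrowed. Tempered E-steps come from deterministic annealing (Rose, 1998; Ueda and Nakano, 1998). Resolution of singularities was developed as a tool for singular statistical models by Watanabe (2009), and our use of it resembles proofs of the Łojasiewicz gradient inequality (Feehan, 2019). We also use the gradient function of Lindsay (1983) and a bounded substitute for the likelihood ratio in the spirit of Baraud and Birgé (2018).

Section 2 describes the model and the algorithm. Section 3 states the large sample properties, Section 4 gives the counterexample, and Section 5 discusses limitations. The proofs are in the Supplementary Material.

## 2 Model and Estimation

### 2.1 Model and objective function

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed. The design $X_i$ collects the visit times and covariates of subject $i$, and $Y_i$ holds the responses at the $m(X_i)$ visits. For an increasing function $H$, applied coordinatewise, $Z_i^0=H(Y_i)$ has conditional density

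$$p_0(y\mid x)=\sum_{j=1}^{K_0}\pi_{j0}f_{\theta_{j0}}(y\mid x),\qquad f_\theta(\cdot\mid x)=N\{A(x)\beta,\Delta(x,\gamma)\},\tag{2.1}$$

where $\theta=(\beta,\gamma)\in\Theta$. When the columns of $A(x)$ hold a spline basis and the covariates, this is the model of Jiang et al. (2022) with fixed knots. A constant design gives ordinary multivariate normal mixtures. We treat two versions together: $\gamma$ is either *cluster-specific* or, as in James and Sugar (2003), *common* to all true and fitted components.

Fix an initial order $\bar K\ge K_0$. A *fit* is a list $G=(\pi_k,\theta_k)_{k\le K}$ with $K\le\bar K$ and positive weights summing to one. Coincident components are counted separately. Let $G_0$ be the true list, $p_G=\sum_k\pi_kf_{\theta_k}$, and

$$L(G)=E\log\{p_0(Z^0\mid X)/p_G(Z^0\mid X)\}.$$

Given working responses $Z_i$ that approximate $Z_i^0$, the objective function is

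$$Q_n(G)=\ell_n(G)-\lambda\sum_{k=1}^K\log\pi_k,\qquad \ell_n(G)=\frac1n\sum_{i=1}^n\log\sum_{k=1}^K\pi_kf_{\theta_k}(Z_i\mid X_i)^{1-\tau}.\tag{2.2}$$

Local notions refer to fits with the same $K$. A fit is *stationary* if no feasible direction has a positive derivative. An interior stationary point is a *strict saddle* if the Hessian there has a positive eigenvalue.

### 2.2 Tempered penalized EM algorithm

At the current fit, compute

$$r_{ik}=\frac{\pi_kf_{\theta_k}(Z_i\mid X_i)^{1-\tau}}{\sum_l\pi_lf_{\theta_l}(Z_i\mid X_i)^{1-\tau}},\qquad b_k=\frac1n\sum_{i=1}^nr_{ik}.\tag{2.3}$$

If some $b_k<\lambda+\lambda^2$, delete one such component and rescale the other weights. Otherwise update

$$\pi_k\leftarrow\frac{b_k-\lambda}{1-K\lambda},\qquad(\theta_k)\leftarrow\arg\max\sum_{i,k}r_{ik}\log f_{\theta_k}(Z_i\mid X_i).\tag{2.4}$$

For $\tau=0$ this is the algorithm of Huang et al. (2017) and Jiang et al. (2022), with $\lambda^2$ serving as the numerical cutoff for a zero weight.

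If a run has a strict saddle as a limit point, a *restart* continues from any fit of the same order with weights at least $\lambda^2$ and a larger value of $Q_n$. Such fits exist arbitrarily near the saddles that occur below, and (S.5) gives an explicit curve containing them.

### 2.3 Estimation of $H$

In practice $Z_i=\widehat H(Y_i)$. We assume only that, for a deterministic sequence $\rho_n$,

$$\max_{i\le n}|Z_i-Z_i^0|\le1,\qquad\frac1n\sum_{i=1}^n|Z_i-Z_i^0|^2\le\rho_n^2.\tag{2.5}$$

The results of Section 3 hold simultaneously for all such working responses. Thus $\widehat H$ may depend on the data and on the fit, as it does at a fixed point of an alternating algorithm. If $H$ is known, $\rho_n=0$.

### 2.4 Selection of the tuning parameters

We require $\lambda=\lambda_n>0$ and $\tau=\tau_n\ge0$ to satisfy

$$\lambda\to0,\qquad\frac{\log n}{n}+\rho_n^{4/3}+\tau^2=o(\lambda).\tag{2.6}$$

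The choice $\tau=\lambda^{2/3}$ has $\tau^2=o(\lambda)$, so tempering adds no tuning parameter. Any $\rho_n\to0$ is allowed if $\lambda$ decreases slowly enough. If $\rho_n$ is $n^{-1/2}$ up to logarithms, (2.6) includes the range $n^{-1/2}/\log n\ll\lambda\ll n^{-1/2}$ of Jiang et al. (2022).

## 3 Large sample properties

We use the following conditions.

**(A1)** $\Theta=\mathcal B\times\Gamma$ is compact and convex, each $\theta_{j0}$ is interior, and each $\pi_{j0}$ is positive.

**(A2)** The support $\mathcal X$ of $X$ is a compact metric space, $m(x)$ is locally constant, and $A(x)$ is continuous. The matrix $\Delta(x,\gamma)$ is positive definite on $\mathcal X\times\Gamma$. It extends to $\gamma$ in a complex neighborhood of $\Gamma$, jointly continuously and holomorphically in $\gamma$.

**(A3)** The Fisher information $J_j$ of the one-cluster model $f_\theta$ is nonsingular at each $\theta_{j0}$.

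**(A4)** With probability one, the laws $f_{\theta_{j0}}(\cdot\mid X)$, $j\le K_0$, are distinct. For any other $\theta\in\Theta$, the law $f_\theta(\cdot\mid X)$ differs from all of them with positive probability.

**(A5)** For each $j$, if a positive semidefinite matrix $M$ and constants $e_l$ satisfy $A(X)MA(X)'=\sum_le_l\,\partial_{\gamma_l}\Delta(X,\gamma_{j0})$ almost surely, then $M=0$.

Conditions (A1)–(A3) are regularity conditions, and (A4) makes the mixture identifiable. For ordinary normal mixtures with bounded means and with covariance eigenvalues in a compact subinterval of $(0,\infty)$, they ask only that the true components be distinct and interior.

Condition (A5) is needed only to dispense with tempering. It says that the covariance model cannot imitate a random effect in $\beta$, and it plays the role of strong identifiability (Chen, 1995). Given (A3), it holds if $\Delta$ is known, or if $\Delta=\gamma I$ and $m(X)>\dim\beta$ with positive probability. It fails for the usual random-intercept and unstructured-covariance models, which are only weakly identifiable (see Ho and Nguyen, 2016).

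Below, *eventually* means with probability one for all large $n$, simultaneously for all working responses satisfying (2.5). Fits that differ by a relabeling are identified.

**Theorem 3.1.** *Under (A1)–(A4) there is $c>0$, depending only on the model, $G_0$ and $\bar K$, with the following property. If (2.6) holds and $\tau\ge\lambda^{2/3}$, then eventually, among all fits with $L(G)\le c$:*

*(i) $Q_n$ has exactly one local maximizer $\widehat G$, and it has $K_0$ components;*

*(ii) every other stationary point is a strict saddle with more than $K_0$ components. Its weights are at least $c$, and each of its $\theta_k$ is within $\lambda^{1/6}$ of some $\theta_{j0}$.*

**Theorem 3.2.** *Under (A1)–(A5), Theorem 3.1 holds without the requirement $\tau\ge\lambda^{2/3}$. In particular, it holds for $\tau=0$.*

Let $\widetilde G$ be the maximum likelihood estimator computed with $H$ and $K_0$ known, and let $I_0$ be the corresponding Fisher information. We regard fits of order $K_0$ as vectors of free parameters.

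**Theorem 3.3.** *Assume the conditions of Theorem 3.1 or of Theorem 3.2.*

*(i) Eventually, every run started at a fit with $L(G)\le c/2$ either converges to $\widehat G$ or has only strict saddles as limit points. If it is restarted whenever the latter happens, it converges to $\widehat G$ after finitely many restarts.*

*(ii) Almost surely, $|\widehat G-\widetilde G|=O(\rho_n+\lambda+\tau)$. If $\rho_n+\lambda+\tau=o(n^{-1/2})$, then $\sqrt n(\widehat G-G_0)\to N(0,I_0^{-1})$ in distribution.*

For example, with $H$ known, $\lambda=n^{-4/5}$ and $\tau=\lambda^{2/3}$ give both the right order and an efficient estimator. The set of admissible starting values is fixed, so a random start with a positive density falls in it with a positive probability that does not depend on $n$.

Some restriction on the start is to be expected, since mixture likelihoods can have poor local maxima far from the truth (Jin et al., 2016). None is needed for a homogeneous population, the case that concerned Bauer and Curran (2003).

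**Theorem 3.4.** *Suppose that $K_0=1$ and $\Delta(x,\gamma)$ is affine in $\gamma$. Then Theorems 3.1–3.3 hold without the restrictions $L(G)\le c$ and $L(G)\le c/2$.*

## 4 Failure without tempering

Take one response per subject, $H$ known, $f_\theta=N(\beta,\gamma)$ with $\gamma$ common, and

$$p_0=\tfrac12N(-a,1)+\tfrac12N(a,1).\tag{4.1}$$

Let $\Theta$ be any compact rectangle of positive variances with the true components in its interior. Conditions (A1)–(A4) hold and (A5) fails. The same likelihood arises for constant mean curves with a random intercept on a common grid and known error variance, because the subject means are then sufficient.

**Theorem 4.1.** *There is $a_0>0$ such that the following holds for each fixed $0<a<a_0$, for $\tau=0$, and for every positive sequence $\lambda\to0$. With probability bounded away from zero for large $n$, there is a nonempty open set $\mathcal O_n$ of fits with four distinct components that contains a local maximizer of $Q_n$ and that the algorithm never leaves. Uniformly on $\mathcal O_n$, the weights tend to $1/4$ and $L(G)\to0$. If $n^{3/4}\lambda\to\infty$, the probability tends to one.*

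The last case includes the whole tuning range of Jiang et al. (2022). These traps lie inside every fixed neighborhood of the truth, so tempering cannot simply be dropped from Theorem 3.1.

## 5 Concluding remarks

Near the truth, deleting components through a logarithmic penalty is reliable when the covariance model cannot imitate a random effect. It can fail otherwise, and slight tempering makes it reliable in both cases.

The results have four limitations. The constant $c$ is not explicit and may depend on $\bar K$. The spline dimension is fixed. The accuracy (2.5) of the estimated transformation is assumed rather than proved. Finally, the counterexample uses a common variance, and we do not know whether tempering is needed when all covariance parameters are cluster-specific.

## References

Baraud, Y. and L. Birgé (2018). Rho-estimators revisited: general theory and applications. *Annals of Statistics 46*, 3767–3804.

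Bauer, D. J. and P. J. Curran (2003). Distributional assumptions of growth mixture models. *Psychological Methods 8*, 338–363.

Bierstone, E. and P. D. Milman (1988). Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS 67*, 5–42.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Annals of Statistics 23*, 221–233.

Feehan, P. M. N. (2019). Resolution of singularities and geometric proofs of the Łojasiewicz inequalities. *Geometry & Topology 23*, 3273–3313.

Figueiredo, M. A. T. and A. K. Jain (2002). Unsupervised learning of finite mixture models. *IEEE Transactions on Pattern Analysis and Machine Intelligence 24*, 381–396.

Gassiat, É. and Z. Naulet (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

Gassiat, É. and R. van Handel (2013). Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory 59*, 1115–1128.

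Global convergence of EM for univariate Gaussian mixtures with free weights (2026). arXiv:2612.34252.

Guha, A., N. Ho, and X. Nguyen (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. *Bernoulli 27*, 2159–2188.

Ho, N. and X. Nguyen (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Annals of Statistics 44*, 2726–2755.

Huang, T., H. Peng, and K. Zhang (2017). Model selection for Gaussian mixture models. *Statistica Sinica 27*, 147–169.

James, G. M. and C. A. Sugar (2003). Clustering for sparsely sampled functional data. *Journal of the American Statistical Association 98*, 397–408.

Jiang, J., H. Lin, H. Peng, G.-Z. Fan, and Y. Li (2022). Cluster analysis with regression of non-Gaussian functional data on covariates. *Canadian Journal of Statistics 50*.

Jin, C., Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan (2016). Local maxima in the likelihood of Gaussian mixture models. *Advances in Neural Information Processing Systems 29*.

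Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā A 62*, 49–66.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Annals of Statistics 11*, 86–94.

Manole, T. and A. Khalili (2021). Estimating the number of components in finite mixture models via the Group-Sort-Fuse procedure. *Annals of Statistics 49*, 3043–3069.

Rose, K. (1998). Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. *Proceedings of the IEEE 86*, 2210–2239.

Rousseau, J. and K. Mengersen (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society B 73*, 689–710.

Souček, J. and V. Souček (1972). Morse–Sard theorem for real-analytic functions. *Commentationes Mathematicae Universitatis Carolinae 13*, 45–51.

Ueda, N. and R. Nakano (1998). Deterministic annealing EM algorithm. *Neural Networks 11*, 271–282.

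van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Xu, W., M. Fazel, and S. S. Du (2024). Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. *Advances in Neural Information Processing Systems 37*.

Zhou, M., W. Xu, M. Fazel, and S. S. Du (2025). Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584.

## Supplementary Material

### S1 Notation and empirical bounds

Write $\int$ for integration against $P_X(dx)\,dy$ and $\|\cdot\|$ for its $L^2$ norm. Let $P_0u=\int up_0$ and $f_j=f_{\theta_{j0}}$. Let $P_n$ and $P_n^0$ denote averages over $(X_i,Z_i)$ and $(X_i,Z_i^0)$, respectively.

By (A1) and (A2), $\log f_\theta$ is a quadratic polynomial in $y$ whose coefficients, and each of their $\theta$-derivatives, are bounded. Also $f_\theta^{1-t}\le Ce^{-\kappa_0|y|^2}$ for $0\le t\le1/2$ and some $\kappa_0>0$. We use three elementary facts.

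**(F1)** If a finite sum of polynomial multiples of distinct normal densities vanishes, every polynomial vanishes. To see this, restrict to a generic line through the origin and compare growth rates.

**(F2)** $L$ extends continuously to the compact set of lists with nonnegative weights, and vanishes only when the mixing measure is that of $G_0$. Indeed, if $p_G=p_0$, then by (F1) every component of positive weight agrees with a true component at almost every $x$. Condition (A4) then identifies the components and their total weights.

**(F3)** Let $\varphi(\omega,\tau;x,y)$ be continuous, with $\omega$ in a compact set and $|\varphi|+|\nabla_y\varphi|$ bounded by a polynomial in $|y|$. Then almost surely $\sup_\omega|P_n\varphi(\omega,\tau_n)-P_0\varphi(\omega,0)|\to0$, uniformly over working responses. This follows from the uniform strong law for $P_n^0$ and $|P_n\varphi-P_n^0\varphi|=O(\rho_n)$.

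For a fit $G$ and a function $u(x,y)$, put

$$g_\theta=f_\theta^{1-\tau},\qquad p=\sum_k\pi_kg_{\theta_k},\qquad\Lambda(u)=P_n(u/p)-\int u,$$

$$\chi^2=\int\frac{(p-p_0)^2}{p+p_0},\qquad\eta^2=\frac{\log n}n+\rho_n^{4/3}.$$

Choose $B$ with $\int_{|y|^2>B\log n}e^{\kappa_0|y|^2/2}p_0=O(n^{-3})$. Set $\epsilon=\min\{\kappa_0/16,1/(8B)\}$ and $E(y)=e^{2\epsilon|y|^2}$. For small $\delta_0>0$,

$$f_\theta^{1-t}/f_{\tilde\theta}^{1-\tilde t}\le Ce^{\epsilon|y|^2}\quad\text{whenever }|\gamma-\tilde\gamma|\le2\delta_0\text{ and }0\le t,\tilde t\le\delta_0,$$

whatever $\beta$ and $\tilde\beta$ are. Let $U=\{\theta\in\Theta:\min_j|\gamma-\gamma_{j0}|\le\delta_0\}$. Call $G$ *close* if, for each $j$, it has a component within $\delta_0$ of $\theta_{j0}$ with weight at least $\pi_{j0}/(2\bar K)$.

Let $\mathcal U_s$ consist of the functions $\partial_\theta^\alpha\partial_t^if_\theta^{1-t}$ with $|\alpha|\le s$, $i\le1$, $\theta\in U$ and $0\le t\le\delta_0$. For close $G$ and $\tau\le\delta_0$,

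$$|u/p|+|\nabla_y(u/p)|\le C_sE,\qquad u\in\mathcal U_s.\tag{S.1}$$

**Lemma S1.** *There are deterministic constants $C,C_s$ and an event of probability one on which, for each $s$ and all large $n$,*

$$P_nE^2\le C,\qquad\sup_{u\in\mathcal U_s}|\Lambda(u)|\le C_s(\chi+\eta),\qquad\Lambda(p-p_0)\le-\tfrac12\chi^2+C\eta^2.$$

*These hold simultaneously for all close $G$, all $\tau\le\delta_0$ and $\rho_n\le1$, and all working responses satisfying (2.5).*

*Proof.* The strong law bounds $n^{-1}\sum_i\sup_{|y-Z_i^0|\le1}E(y)^2$, which gives the first inequality.

Let $\psi=(p_0-p)/(p_0+p)=\tanh\{\frac12\log(p_0/p)\}$. Then $|\psi|\le1$, $|\nabla_y\psi|\le C(1+|y|)$ and $|\nabla_y^2\psi|\le C(1+|y|)^2$.

Let $\varphi$ be one of $\psi$, $|\nabla_y\psi|^2$ or $u/p$. Almost surely, for large $n$, all $Z_i^0$ lie in $\{|y|^2\le B\log n\}$. On this region $|\varphi|\le M_n$, where $M_n=1$ for $\psi$ and $M_n=C_sn^{1/4}$ otherwise. There $\varphi$ is also Lipschitz in its finitely many parameters, with a constant polynomial in $n$. Apply Bernstein's inequality to the truncated functions on a net of polynomial size. The Borel–Cantelli lemma gives, uniformly for large $n$,

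$$|(P_n^0-P_0)\varphi|\le C\{(P_0\varphi^2\,n^{-1}\log n)^{1/2}+M_nn^{-1}\log n\}.\tag{S.2}$$

Now write

$$\Lambda(u)=(P_n-P_n^0)(u/p)+(P_n^0-P_0)(u/p)+\int(u/p)(p_0-p).$$

By (S.1), (S.2) and the Cauchy–Schwarz inequality, these terms are $O(\rho_n)$, $O(\eta)$ and $O(\chi)$. This proves the second inequality.

For the third, note that $p_0/p-1=2\psi/(1-\psi)\ge2\psi$ and $2P_0\psi=1-\int p+\chi^2$. Hence

$$-\Lambda(p-p_0)\ge\chi^2+2(P_n-P_0)\psi.$$

Since $P_0\psi^2\le\chi^2$, (S.2) gives $|(P_n^0-P_0)\psi|\le C(\eta\chi+\eta^2)$. Integration by parts gives

$$P_0|\nabla_y\psi|^2=-P_0\big[\psi\{\operatorname{tr}\nabla_y^2\psi+(\nabla_y\psi)'\nabla_y\log p_0\}\big]\le C\chi,$$

so $P_n^0|\nabla_y\psi|^2\le C(\chi+\eta)$. By Taylor's formula, $|Z_i-Z_i^0|\le1$ and Hölder's inequality,

$$\begin{aligned}|(P_n-P_n^0)\psi|&\le C\rho_n(\chi+\eta)^{1/2}+\frac Cn\sum_i(1+|Z_i^0|)^2|Z_i-Z_i^0|^{4/3}\\&\le C\rho_n(\chi+\eta)^{1/2}+C\rho_n^{4/3}.\end{aligned}$$

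Young's inequality yields $|(P_n-P_0)\psi|\le\chi^2/4+C\eta^2$. ∎

### S2 A direction that rescales the error

The segment from $p_G$ to $p_0$ is in general not available within mixtures of the same order. We construct a parameter direction that imitates it to first order.

Consider a sequence of fits with $L(G)\to0$, and suppress its index. Along a subsequence, $K$ is constant, $\pi_k\to\pi_k^*$ and $\theta_k\to\theta_k^*$. Let $I_j=\{k:\theta_k^*=\theta_{j0}\}$, let $I=\bigcup_jI_j$, and let $F$ contain the other indices. By (F2), $\sum_{I_j}\pi_k^*=\pi_{j0}$ and $\pi_F:=\sum_F\pi_k\to0$. In particular, the fits are close from some term on.

For $k\in I_j$ put $\delta_k=\theta_k-\theta_{j0}$, and define

$$h_j=\sum_{k\in I_j}\pi_kf_{\theta_k}-\pi_{j0}f_j,\qquad N^2=\sum_j\|h_j\|^2,\qquad W^2=\sum_{k\in I}\pi_k|\delta_k|^2.$$

Given numbers $w_k$ and vectors $v_k$, write

$$\mathcal D_j\varphi=\sum_{k\in I_j}\pi_k\{w_k\varphi(\theta_k)+v_k'\nabla\varphi(\theta_k)\},\qquad\dot h_j=\mathcal D_j(\theta\mapsto f_\theta).$$

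Call a linear functional $T$ *admissible* if it is a finite combination of point evaluations and integrals against functions bounded by a polynomial in $|y|$. Let $|T|_s$ be the $C^s(U)$ norm of $\theta\mapsto T(f_\theta)$.

**Lemma S2.** *Along a further subsequence there are an integer $s$ and $(w_k,v_k)_{k\in I}$, with equal $\gamma$-parts of the $v_k$ in the common version, such that:*

*(a) $w_k\to\omega_k\ge0$, with $\omega_k>0$ exactly when $\pi_k^*=0$, and $v_k=c_k\delta_k+o(|\delta_k|)$ for constants $c_k>0$;*

*(b) $\|\dot h_j\|=O(N)$ and, uniformly over admissible $T$,*
$$T(h_j)=O(N)|T|_s,\qquad T(\dot h_j-h_j)=o(N)|T|_s;$$

*(c) $N+\pi_F=O(\int|p_G-p_0|)$.*

*Proof.* We use the following form of Hironaka's theorem (Bierstone and Milman, 1988, Section 4). Let $\Phi\not\equiv0$ be real-analytic on a connected open set $\mathcal M$. Then there is a proper surjective analytic map $\sigma$ from an analytic manifold onto $\mathcal M$ such that, in suitable coordinates $z$ centered at any given point, $\Phi\circ\sigma$ is a monomial times a nonvanishing analytic function.

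Let $\mathcal M$ be a small ball about the limit of $(\pi_k,\theta_k)_{k\in I}$. The weights are unconstrained, and a common $\gamma$ is counted once. By (A2), $\theta\mapsto f_\theta$ is analytic into $L^2$, so $N^2$ is analytic on $\mathcal M$. Apply the theorem to

$$\Phi=N^2\prod_{k\in I}\pi_k|\delta_k|^2.$$

Lift the sequence through $\sigma$. By properness a subsequence of the lifts converges, and we center $z$ at its limit. By unique factorization of convergent power series, each of $N^2$, $\pi_k$ and $|\delta_k|^2$ is a monomial in $z$ times a nonvanishing function.

Put $h=(h_1,\dots,h_{K_0})$. Since $N^2\ge0$, its monomial is a square $z^{2\alpha}$, and $\|h\|\asymp|z^\alpha|$. Every Taylor coefficient of $h$ of degree less than $\alpha_i$ in some $z_i$ therefore vanishes. Thus $h=z^\alpha\tilde h$, with $\tilde h$ analytic and $\tilde h(0)\ne0$. In the same way,

$$\delta_k=z^{\alpha^{(k)}}\tilde\delta_k,\qquad\pi_k=z^{\nu^{(k)}}\tilde\pi_k,\qquad\tilde\delta_k(0)\ne0,\quad\tilde\pi_k(0)\ne0.$$

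Because $h$ and $\delta_k$ vanish at $z=0$, we have $|\alpha|\ge1$ and $|\alpha^{(k)}|\ge1$. Also $|\nu^{(k)}|\ge1$ exactly when $\pi_k^*=0$.

Let $V=|\alpha|^{-1}\sum_iz_i\partial_{z_i}$, and define $w_k=V\pi_k/\pi_k$ and $v_k=V\theta_k$ at the lifted points. As $z\to0$, (a) follows with $\omega_k=|\nu^{(k)}|/|\alpha|$ and $c_k=|\alpha^{(k)}|/|\alpha|$. Moreover $\dot h_j=Vh_j=h_j+z^\alpha V\tilde h_j$, whose norm is $O(N)$.

For $r<\alpha_i$, the derivative $\partial_{z_i}^rh_j$ vanishes on $\{z_i=0\}$ as an element of $L^2$. It is continuous in $(x,y)$ and $\mathcal X$ is the support of $X$, so it vanishes at every $(x,y)$. Hence the smooth function

$$\varphi(z)=T(h_j)=\sum_{k\in I_j}\pi_kT(f_{\theta_k})-\pi_{j0}T(f_j)$$

vanishes to the same orders on the coordinate hyperplanes. Taylor's formula with integral remainder, applied in each variable on a small cube, gives $\varphi=z^\alpha\tilde\varphi$ with $\|\tilde\varphi\|_{C^1}\le C|T|_s$, where $s=|\alpha|+1$. Since $T(\dot h_j-h_j)=z^\alpha V\tilde\varphi$, (b) follows.

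Suppose that (c) fails. Then, with $S=N+\pi_F$, there is a subsequence on which $\int|p_G-p_0|=o(S)$, $z^\alpha/S\to e_0$ and $\pi_k/S\to e_k\ge0$ for $k\in F$. In the limit,

$$e_0\sum_j\tilde h_j(0)+\sum_{k\in F}e_kf_{\theta_k^*}=0,\qquad|e_0|\,\|\tilde h(0)\|+\sum_{k\in F}e_k=1.$$

The Taylor coefficient $\tilde h_j(0)$ is a linear combination of $\theta$-derivatives of $f_\theta$ at $\theta_{j0}$. For each $x$, it is therefore a polynomial multiple of $f_j$.

For $k\in F$, (A4) gives a set of $x$ of positive probability on which $f_{\theta_k^*}$ differs from every $f_j$. There (F1) and the nonnegativity of the $e_l$, $l\in F$, force $e_k=0$. Then (F1) and the first part of (A4) give $e_0\tilde h(0)=0$, a contradiction. ∎

### S3 Stationary points near the truth

**Proposition S3.** *Consider a sequence of data sets, tuning values and stationary points $G$ with $L(G)\to0$, $\lambda\to0$ and $\eta^2+\tau^2=o(\lambda)$. Suppose that, for each $s$, the inequalities of Lemma S1 hold from some term on. Assume either $\tau\ge\lambda^{2/3}$ or (A5). Then, along a subsequence, $F$ is empty, all $\pi_k^*$ are positive and $W^6=o(\lambda)$. If $K>K_0$, then $G$ is a strict saddle from some term on.*

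*Proof.* Take the subsequence of Lemma S2, and put $\zeta=\chi+\eta+\tau$, which tends to zero. Since $\int|p-p_G|=O(\tau)$ and $\int|p-p_0|=O(\chi)$, Lemma S2(c) gives $N+\pi_F=O(\zeta)$.

Define

$$\Psi(\theta)=P_n(g_\theta/p)-1=\Lambda(g_\theta)+\int g_\theta-1,\qquad\mathcal E(\theta)=-\int f_\theta\log f_\theta.$$

Writing $g_\theta-f_\theta=\int_0^\tau\partial_tf_\theta^{1-t}dt$ and using Lemma S1, we obtain on $U$

$$\Psi(\theta)=\Lambda(f_\theta)+\tau\mathcal E(\theta)+R(\theta),\qquad\|R\|_{C^3}=O(\tau\zeta),\qquad\|\Psi\|_{C^3}=O(\zeta).\tag{S.3}$$

*Step 1: the stationarity equation.* Stationarity in the weights, together with $\sum_k\pi_k\Psi(\theta_k)=0$, gives $\pi_k\Psi(\theta_k)=\lambda(1-K\pi_k)$.

For $k\in F$ set $w_k=1$. Set $v_k=0$ in the cluster-specific version. In the common version, give $v_k$ the shared $\gamma$-part and a zero $\beta$-part. Only interior parameter blocks move, so $\sum_k\pi_kv_k'\nabla\Psi(\theta_k)=0$. Since $\omega_k\pi_k^*=0$ for $k\in I$,

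$$\sum_j\mathcal D_j\Psi+\sum_{k\in F}\pi_k\{\Psi(\theta_k)+v_k'\nabla\Psi(\theta_k)\}=\lambda\{\Omega+o(1)\},\tag{S.4}$$

where $\Omega=|F|+\sum_{k\in I}\omega_k\ge0$.

*Step 2: the left side of (S.4).* We treat the three parts of (S.3) and then the sum over $F$. By Lemmas S1 and S2(b), the first part contributes $\Lambda(\dot h_j)=\Lambda(h_j)+o(\zeta^2)$.

For the entropy, write $\mathcal E(\theta)=-\mathcal K_j(\theta)-\int f_\theta\log f_j$, where $\mathcal K_j(\theta)=\int f_\theta\log(f_\theta/f_j)$. At $\theta_{j0}$, the function $\mathcal K_j$ has value zero, gradient zero and Hessian $J_j$. By Lemma S2(a),

$$\mathcal D_j\mathcal K_j=\sum_{k\in I_j}\pi_k\{\omega_k/2+c_k+o(1)\}\,\delta_k'J_j\delta_k.$$

By Lemma S2(b), $\int\dot h_j\log f_j=O(N)$. Hence, for some $c_0>0$,

$$\sum_j\mathcal D_j\mathcal E\le-c_0W^2+O(\zeta).$$

For the remainder, Taylor's formula and Lemma S2(a) give

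$$\mathcal D_j\varphi=a_j\varphi(\theta_{j0})+e_j'\nabla\varphi(\theta_{j0})+O(W^2\|\varphi\|_{C^2}),$$

where $a_j$ and $e_j$ do not depend on $\varphi$. Apply this to $\theta\mapsto f_\theta$ in $L^2$. By (A3), $f_j$ and its first derivatives are linearly independent, so $|a_j|+|e_j|=O(N+W^2)$. Applying it next to $R$ gives $\mathcal D_jR=O(\tau\zeta^2)+o(\tau W^2)$.

Finally, let $q=\sum_F\pi_kg_{\theta_k}$. Then $\sum_F\pi_k\Psi(\theta_k)=\Lambda(q)+O(\tau\zeta)$. The terms involving $v_k$, $k\in F$, occur only in the common version. There $\theta_k\in U$ and $v_k\to0$, so they sum to $o(\pi_F\zeta)=o(\zeta^2)$.

*Step 3: first-order consequences.* We have

$$p-p_0=\sum_jh_j+q+\sum_{k\in I}\pi_k(g_{\theta_k}-f_{\theta_k}),$$

and $\Lambda$ of the last sum is $O(\tau\zeta)$. Combining (S.4), Step 2 and the last inequality of Lemma S1 gives

$$\lambda\{\Omega+o(1)\}\le-\tfrac12\chi^2-\tfrac12c_0\tau W^2+O(\eta^2+\tau\zeta)+o(\zeta^2).$$

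Absorb the terms $O(\tau\chi)$ and $o(\chi^2)$, and use $\eta^2+\tau^2=o(\lambda)$. Then

$$\lambda\Omega+\tfrac14\chi^2+\tfrac12c_0\tau W^2=o(\lambda).$$

Thus $\Omega=0$, which means that $F$ is empty and all $\pi_k^*$ are positive. Also $\zeta^2=o(\lambda)$. If $\tau\ge\lambda^{2/3}$, then $W^2=o(\lambda^{1/3})$, as claimed.

Suppose instead that (A5) holds. With $M=\sum_{I_j}\pi_k\delta_k\delta_k'$, there are $a$ and $e$ such that, in $L^2$,

$$h_j=af_j+e'\nabla f_j+\tfrac12\operatorname{tr}(M\nabla^2f_j)+o(\operatorname{tr}M).$$

We claim that, for positive semidefinite $M$, the first three terms sum to zero only if $(a,e,M)=0$. Take Fourier transforms in $y$, with dual variable $u$, and divide by the transform of $f_j$. Write $\Delta_l=\partial_{\gamma_l}\Delta(x,\gamma_{j0})$.

The terms of degree four give $\sum_{l,l'}(M_{\gamma\gamma})_{ll'}(u'\Delta_lu)(u'\Delta_{l'}u)=0$. By (A3) and positive semidefiniteness, $M_{\gamma\gamma}=0$ and then $M_{\beta\gamma}=0$. The terms of degree two give $AM_{\beta\beta}A'=-\sum_le_{\gamma_l}\Delta_l$, so $M=0$ by (A5). Then $(a,e)=0$ by (A3).

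By compactness of the unit sphere in this closed cone, $W^2=O(N)=o(\lambda^{1/2})$. Again $W^6=o(\lambda)$.

*Step 4: a direction of positive curvature.* If $K>K_0$, two indices, say 1 and 2, belong to the same $I_j$. Put

$$a_*=\frac{\pi_1}{\pi_1+\pi_2},\qquad\bar\theta=a_*\theta_1+(1-a_*)\theta_2,\qquad d=\sqrt{a_*(1-a_*)}\,(\theta_1-\theta_2).$$

Then $a_*$ stays away from 0 and 1, and $|d|=O(W)$. Divide the weight $\pi_1+\pi_2$ in proportions $a$ and $1-a$, and set

$$\theta_1(a)=\bar\theta+\sqrt{\frac{1-a}a}\,d,\qquad\theta_2(a)=\bar\theta-\sqrt{\frac a{1-a}}\,d.\tag{S.5}$$

This curve passes through $G$ at $a_*$ and respects a common $\gamma$. It preserves the total weight, mean and second moment of the pair. Hence, for smooth $\varphi$, the first two derivatives of $\sum_k\pi_k(a)\varphi\{\theta_k(a)\}$ at $a_*$ are $O(|d|^3\|\varphi\|_{C^3})$.

Let dots denote derivatives along the curve. By (S.1), $|\dot p/p|\le C|d|^3E$. By (S.3), $P_n(\ddot p/p)=O(\zeta|d|^3)$. Therefore

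$$\begin{aligned}\ddot Q_n&=P_n(\ddot p/p)-P_n\{(\dot p/p)^2\}+\lambda\{a_*^{-2}+(1-a_*)^{-2}\}\\&\ge8\lambda-O(\zeta W^3+W^6)=8\lambda-o(\lambda)>0.\end{aligned}$$

The point $G$ is interior and its gradient vanishes, so its Hessian has a positive eigenvalue. ∎

### S4 Proofs of Theorems 3.1–3.4

*Proof of Theorems 3.1 and 3.2.* We claim that there is $c>0$ such that, on the event of Lemma S1 and for all large $n$, every stationary point with $L\le c$ has the following properties: its weights are at least $c$, its components are within $\lambda^{1/6}$ of true components, and it is a strict saddle if $K>K_0$.

Otherwise, for each $c=1/r$ there are an outcome in that event and permitted tuning sequences for which the claim fails for infinitely many $n$. Choose such an $n$ so large that Lemma S1 holds for $s\le r$, that $\lambda\le1/r$, and that $\eta^2+\tau^2\le\lambda/r$. The resulting sequence contradicts Proposition S3.

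It remains to treat $K\le K_0$. A vanishing linear combination of the scores at $G_0$ splits, by (F1) and (A4), into one vanishing combination for each $j$. Each of these is trivial by (A3), so $I_0$ is nonsingular.

By (F3), $Q_n$ is eventually strongly concave, with a fixed modulus, on a fixed ball $\mathcal N$ about $G_0$. Its gradient at $G_0$ tends to zero. It therefore has exactly one stationary point $\widehat G$ in $\mathcal N$. This point is a local maximizer and tends to $G_0$. By (F2), we may decrease $c$ so that every fit with $K\le K_0$ and $L\le c$ has $K=K_0$ and lies in $\mathcal N$ after relabeling. ∎

*Proof of Theorem 3.3.* (i) By Jensen's inequality, for fits $G'$ and $G$ of the same order,

$$Q_n(G')-Q_n(G)\ge S(G',G):=\sum_k(b_k-\lambda)\log\frac{\pi_k'}{\pi_k}+\frac{1-\tau}n\sum_{i,k}r_{ik}\log\frac{f_{\theta_k'}(Z_i\mid X_i)}{f_{\theta_k}(Z_i\mid X_i)}.\tag{S.6}$$

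The two sides agree to first order at $G'=G$, and (2.4) maximizes $S(\cdot,G)$. Between deletions, therefore, $Q_n$ does not decrease. Updates and restarts produce weights at least $\lambda^2$, so $\ell_n$ falls by at most $2\bar K\lambda\log(1/\lambda)$ over any such stretch.

When component $k$ is deleted, the $i$th term of $\ell_n$ falls by at most $\min\{-\log(1-r_{ik}),\,C(1+|Z_i|^2)\}$. Since $b_k\le2\lambda$, the Cauchy–Schwarz inequality bounds the average loss by

$$2b_k+\frac Cn\sum_i(1+|Z_i|^2)\,1\{r_{ik}>1/2\}=O(\lambda^{1/2}).$$

There are fewer than $\bar K$ deletions, so the total loss in $\ell_n$ is $o(1)$. By (F3), $\ell_n(G)\to P_0\log p_0-L(G)$ uniformly. The run thus stays in $\{L\le c\}$.

After the last deletion, the updates lie in a compact set on which $Q_n$ is bounded and $\max_{G'}S(G',G)$ is continuous. This maximum tends to zero along the run. Every limit point $G$ therefore maximizes $S(\cdot,G)$ and is stationary. By Theorem 3.1 or 3.2, either the final order is $K_0$ and the run converges to $\widehat G$, or all limit points are strict saddles.

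The saddles of a given order lie in a compact subset of the interior, where $Q_n$ is real-analytic. A real-analytic function has finitely many critical values on a compact set (Souček and Souček, 1972). Each restart leads to a deletion or to a larger critical value, so only finitely many restarts occur.

(ii) By (F2) and (F3), $\widetilde G$ is consistent. On $\mathcal N$, the gradients of $Q_n$ and $P_n^0\log p_G$ differ by $O(\rho_n+\lambda+\tau)$. Strong concavity gives the stated bound. The limit law follows from the usual asymptotic normality of $\widetilde G$ in a regular parametric model. ∎

*Proof of Theorem 3.4.* Let $(\beta_0,\gamma_0)$ be the true component and $\Delta_0=\Delta(x,\gamma_0)$. Keep the weights fixed and move in the feasible direction

$$\dot\beta_k=\beta_0-\beta_k,\qquad\dot\gamma_k=2(\gamma_0-\gamma_k).$$

For known covariance, this is the radial direction used by Xu et al. (2024). Because $\Delta$ is affine, it is the direction of the Ornstein–Uhlenbeck flow with invariant law $p_0(\cdot\mid x)$. Thus $\dot p_G=\operatorname{div}_y\{\Delta_0p_G\nabla_y\log(p_G/p_0)\}$.

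By (F3) and integration by parts, the derivative of $Q_n$ in this direction converges uniformly to

$$P_0(\dot p_G/p_G)=P_0\big[\{\nabla_y\log(p_G/p_0)\}'\Delta_0\nabla_y\log(p_G/p_0)\big].$$

This limit is continuous on the compact set in (F2), and it is positive unless $p_G=p_0$. Eventually, then, no fit with $L\ge c$ is stationary. Limit points of runs are stationary from any start, as shown above, so the earlier arguments apply. ∎

### S5 Proof of Theorem 4.1

*Step 1: local coordinates.* The two-point law with mean zero, variance one and third moment $\kappa$ has atoms $(\kappa\pm\sqrt{4+\kappa^2})/2$. Its weights have product $1/(4+\kappa^2)$, and its fourth cumulant is $\kappa^2-2$.

Put $t=\max(\lambda^{1/6},n^{-1/8})$, and let the common variance be $1-t^2D^2$ with $D>0$. Place two components near each of $\pm a$, with total weight $\frac12\pm t^4r_0$. Let their means form a two-point law with mean $\pm a+t^4r_\pm$, variance $t^2D^2+t^4s_\pm$ and skewness $tk_\pm$.

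Write $r=(r_0,r_\pm,s_\pm)$ and $k=(k_+,k_-)$. For small $t$, the eight numbers $(r,k,D)$ are local coordinates for fits of order four. All expansions below are uniform on compact subsets of $\{D>0\}$.

The first four cumulants of the normalized density of a pair are

$$\pm a+t^4r_\pm,\qquad1+t^4s_\pm,\qquad t^4D^3k_\pm+O(t^6),\qquad-2t^4D^4+O(t^6),$$

and the higher ones are $O(t^5)$. The density is smooth in $t$, so $p_G=p_0+t^4u+t^5p_0R_t$. Here $u(y)=\nu\{\phi(y-\cdot)\}$, where $\phi$ is the standard normal density and

$$\begin{aligned}\nu(\varphi)={}&r_0\{\varphi(a)-\varphi(-a)\}\\&+\frac12\sum_\pm\Big\{r_\pm\varphi'(\pm a)+\frac{s_\pm}2\varphi''(\pm a)+\frac{D^3k_\pm}6\varphi'''(\pm a)-\frac{D^4}{12}\varphi^{(4)}(\pm a)\Big\}.\end{aligned}$$

The map $(r,D^3k,D^4)\mapsto u$ is linear, and it is injective by (F1). Equip the eight-dimensional span of its image with $\langle u,v\rangle_0=\int uv/p_0$.

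For any $\epsilon>0$ and small $t$, the functions $R_t$, their parameter gradients and $p_0/p_G$ are bounded by $Ce^{\epsilon y^2}$. Also $P_0R_t=0$. The maximal inequality for Lipschitz parametric classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives $\sup|P_nR_t|=O_p(n^{-1/2})$.

Apply $|\log(1+x)-x+x^2/2|\le|x|^3\max\{1,(1+x)^{-1}\}$ with $x=p_G/p_0-1$. The penalty satisfies $-\lambda\sum_k\log\pi_k=\text{constant}+\lambda t^2|k|^2/4+O(\lambda t^4)$. Hence

$$t^{-8}(\text{constant}-Q_n)=\tfrac12\|u\|_0^2-\sigma_n\langle\Xi_n,u\rangle_0-\tfrac14\mu_n|k|^2+o_p(1).\tag{S.7}$$

Here $\sigma_n=n^{-1/2}t^{-4}$ and $\mu_n=\lambda t^{-6}$ satisfy $\max(\sigma_n,\mu_n)=1$. The vector $\Xi_n$, defined by $\langle\Xi_n,u\rangle_0=\sqrt nP_n(u/p_0)$, is asymptotically standard normal.

We shall find a fixed compact set $\mathcal C$ on which (S.7) has an interior value smaller than all its boundary values. It suffices to treat subsequences with $\sigma_n\to\sigma$.

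*Step 2: the case $\sigma=0$.* This is the case $n^{3/4}\lambda\to\infty$. The right side of (S.7) converges to $F_a=\frac12\|u\|_0^2-\frac14|k|^2$.

For $i=0,\dots,4$, let $B_{2i}(\beta)=(\beta^2-a^2)^i$ and $B_{2i+1}(\beta)=\beta(\beta^2-a^2)^i$. Let $\nu_l(\varphi)$ be the coefficient of $B_l$ in the polynomial of degree at most nine that matches $\varphi$ and its first four derivatives at $\pm a$. Then $\nu=\sum_l\nu(B_l)\nu_l$.

As $a\to0$, Hermite interpolation tends to Taylor expansion, so $\nu_l(\varphi)\to\varphi^{(l)}(0)/l!$, with $|\nu_l(\varphi)|\le C\|\varphi\|_{C^9[-a,a]}$. Also $p_0\ge e^{-a^2/2}\phi$. By dominated convergence and orthogonality of the Hermite polynomials, the Gram matrix of the functions $\nu_l\{\phi(y-\cdot)\}$ tends to $\operatorname{diag}(1/l!)$.

Direct differentiation gives $\nu(B_0)=\nu(B_9)=0$ and

$$\nu(B_6)=4a^3D^3(k_+-k_-)-24a^2D^4,\qquad\nu(B_7)=4a^4D^3(k_++k_-),\qquad\nu(B_8)=-32a^4D^4.$$

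For fixed $(k,D)$, the map $r\mapsto(\nu(B_1),\dots,\nu(B_5))$ is an affine bijection, again by Hermite interpolation. We may therefore use the coordinates $d=a^{5/3}D$ and $z_l=a^{8/3}\nu(B_l)$, $l=1,\dots,7$. In these coordinates,

$$a^{8/3}\nu(B_8)=-32d^4,\qquad a^{8/3}(k_+-k_-)=6d+\frac{a^2z_6}{4d^3},\qquad a^{8/3}(k_++k_-)=\frac{az_7}{4d^3}.$$

Consequently, as $a\to0$ and locally uniformly on $\{d>0\}$,

$$a^{16/3}F_a\to\frac12\sum_{l=1}^7\frac{z_l^2}{l!}+\frac{512}{8!}d^8-\frac92d^2.$$

The limit has a unique minimizer in $\{d>0\}$. Let $\mathcal C$ be a small closed ball about it. For each sufficiently small fixed $a$, the value of $F_a$ at the center is below its minimum on the boundary. The same holds for (S.7) with probability tending to one.

*Step 3: the case $\sigma>0$.* Let $u_0$ correspond to $(r,k,D)=(0,0,D_0)$, and let $\mathcal C=\{\|u-u_0\|_0\le1\}$. On this ball, $D^3k$ and $D^4-D_0^4$ are bounded independently of $D_0$. For large $D_0$, the ball thus lies in $\{D>0\}$, and $|k|^2/4\le1/8$ on it.

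The event $\|\sigma_n\Xi_n-u_0\|_0\le1/8$ has positive limiting probability. On that event, the function $\frac12\|u-\sigma_n\Xi_n\|_0^2-\frac14\mu_n|k|^2$ is at most $1/128$ at the center and at least $1/4$ on the boundary. It differs from (S.7) by a constant and $o_p(1)$.

*Step 4: the trap.* In either case, with the stated probability,

$$\mathcal O_n=\{G\in\mathcal C:Q_n(G)>\max_{\partial\mathcal C}Q_n\}$$

is open and nonempty, and it contains a local maximizer. On $\mathcal C$ the four means are distinct. Uniformly there, $L\to0$, and the weights and the $b_k$ tend to $1/4$. In particular, no deletion occurs.

In the coordinates $(\pi_k,\beta_k/\gamma,1/\gamma)$, the parameter space is convex and $S(\cdot,G)$ is concave. By (S.6), $Q_n\ge Q_n(G)$ along the whole segment from $G$ to its update. If $G\in\mathcal O_n$, this segment cannot meet $\partial\mathcal C$, so the update lies in $\mathcal O_n$. ∎
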